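\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\F}{\mathbb{F}_q}

\title{Two Files, $K\ge5$ Users: A New Achievable Rate for Small Caches, Optimal under Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case delivery rate $R$ of coded caching with two files and $K\ge5$ users, each with a cache of size $M$. We give a linear scheme with $R=2-2M+(KM-1)/\gamma_K$ on an interval that contains $\frac1K\le M\le\frac{8}{5K}$. The constant $\gamma_K$ is explicit and equals $\frac38K^2-O(K)$, whereas the best earlier scheme, due to Tian and Chen, has $\frac14K(K+1)$ in its place. On this interval the new rate is exactly optimal among schemes with linear placement and arbitrary delivery, and it is within $\frac{3}{2K^3}$ of the optimum over all schemes. We also improve the best known tradeoff at every cache size, other than its corner points, between $\frac1K$ and a threshold that tends to $\frac34$. Above that threshold we prove that no linear placement improves it. For five users we determine the whole tradeoff under linear placement.
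\end{abstract}

A server that fills its users' caches before hearing their requests can later satisfy many requests with one coded broadcast. Maddah-Ali and Niesen \cite{MN} formulated the resulting tradeoff between the cache size $M$ and the broadcast rate $R$. The tradeoff is still unknown in general, even for a library of two files. When many users share so small a library, most requests are repeated, and for small caches it pays to code across the files during placement.

The first gain of this kind for arbitrary $K$ was the optimal point $(\frac1K,2-\frac2K)$ of Chen, Fan and Letaief \cite{CFL}. Sahraei and Gastpar \cite{SG} extended it to a scheme for every $M=\frac mK<1$, in which users store sums of subfiles of the two files. Tian and Chen \cite{TC} then achieved the points
\begin{equation}\label{eq:TC}
(M_t,R_t)=\Big(\frac{2t}K-\varphi_t,\;2-\frac{2t}K\Big),\qquad \varphi_t=\frac{t(K-t)}{K(K-1)},\qquad t=0,\dots,K.
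\end{equation}
The optimal schemes with uncoded placement \cite{WTP,YMA} achieve the mirror images $(R_t,M_t)$. We write $\hat R(M)$ for the lower convex envelope of the two families. With $h=\lfloor K/2\rfloor$, its vertices are $(M_t,R_t)$ and $(R_t,M_t)$ for $0\le t\le h$. Later constructions \cite{GV,ZT} bring gains for larger libraries, but we know of no published scheme that goes below $\hat R$ for two files and worst-case demands. On the converse side, Tian \cite{Tian} proved that $\hat R$ is optimal for $K=3$, and for general $K$ when $M\ge 2(K-2)/K$.

In this work we go below $\hat R$ for every $K\ge5$. Our main result, Theorem~\ref{thm:main}, gives a new corner point slightly to the right of $M=\frac8{5K}$. The segment joining it to the point of \cite{CFL} is exactly optimal under linear placement. For large $K$, this segment removes one third of the excess of $\hat R$ over the cut-set bound $2-2M$, and we prove that no scheme, linear or not, removes a larger fraction in the limit. Under linear placement we also locate the range in which $\hat R$ can be improved. It can be improved at every $M\in(\frac1K,M_h)$ that is not one of the $M_t$, and it cannot be improved for $M\ge M_h$. Here $M_h<1$, and $M_h\to\frac34$ as $K\to\infty$.

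Several of our tools are borrowed. From \cite{TC} we take the idea of caching generic combinations that the delivery later unlocks. Coding across several instances, with a delivery that depends on the demand type, appears in \cite{ZT}; see also \cite{Shao}. Converses for linear codes through sums and intersections of subspaces are standard \cite{DFZ}, and were used for caching with three files and three users in \cite{CX}. What is new is the way the files are arranged before the caches are formed, together with the lower bounds that match it.

The model is that of \cite{MN}, with two independent uniform files $A$ and $B$, worst-case rate, and vanishing error probability. We assume $K\ge5$ throughout and write $R^*(M)$ for the optimal rate. A placement is \emph{linear} if the files are vectors over a fixed finite field and each cache is a linear function of the pair of files. We write $\Rl(M)$ for the optimal rate under linear placement, with no restriction on the delivery or the decoders. Section~\ref{sec:ex} works through a case with five users. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:an} establishes its correctness, rate and optimality. Section~\ref{sec:comp} compares it with earlier schemes and treats larger caches. The longer proofs are in the appendices.

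\section{Example 1}\label{sec:ex}

Let $K=5$, and let each file consist of $23$ symbols of a large field of characteristic two. We arrange a file as two $5\times5$ matrices with zero diagonal. The first matrix $x$ is symmetric and holds $10$ symbols. In the second matrix $x'$, the ten sums $x'_{jk}+x'_{kj}$ must form a codeword of a fixed $[10,3]$ MDS code, so $x'$ holds $13$ symbols. The purpose of the three extra symbols is to make any three rows of $x'$ independent.

The \emph{view} of user $k$ is row $k$ of both matrices, which is $8$ symbols per file. Each user caches $8$ generic linear combinations of the $16$ symbols in its two views. Thus $M=\frac8{23}$.

Suppose that users $1,2$ request $A$ and users $3,4,5$ request $B$. The server sends the following.
\begin{itemize}
\item From $A$ it sends $x_{34},x_{35},x_{45}$ and $x_{1k}+x_{2k}$ for $k=3,4,5$, the same six expressions in $x'$, and three symbols that specify the codeword. These $15$ symbols leave $8$ unknowns, namely the first rows of $x$ and $x'$. The view of user $1$ determines them, and so does the view of user $2$. A user $k\ge3$ lacks only two symbols of its view, $x_{1k}$ and $x'_{1k}$.
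\item From $B$ it sends rows $1$ and $2$ of both matrices ($7+8$ symbols), the sum $x_{34}+x_{35}+x_{45}$, and one generic combination of the entries of $x'$. These $17$ symbols leave $2$ unknowns in $x$ and $4$ in $x'$. The view of any of the users $3,4,5$ determines them. Users $1$ and $2$ lack nothing of their views.
\end{itemize}
Users $1,2$ now lack $8+0$ of the $16$ symbols in their views, and users $3,4,5$ lack $2+6$. Each user solves for these from its cache and then decodes its file.

Suppose instead that only user $1$ requests $A$. From $A$ the server sends the codeword and the six entries of each matrix with $2\le j<k$. From $B$ it sends the view of user $1$ and $9$ generic combinations. The counts are again $15$ and $17$, and each user again lacks $8$ symbols. The remaining demands are symmetric to these two, or ask for a single file.

We have achieved $(M,R)=(\frac8{23},\frac{32}{23})$. The rate is $\frac{480}{345}$, while $\hat R(\frac8{23})=\frac{484}{345}$.

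\section{Formal Description of the Caching Algorithm}\label{sec:alg}

We work over $\F$ with $q=2^K$. A vector space over $\F$ is not a union of $q$ proper subspaces. Choosing basis vectors one at a time therefore gives the following fact.

\begin{itemize}
\item[(G)] Given at most $q$ subspaces of codimension at least $d$ in a vector space over $\F$, some $d$-dimensional subspace meets each of them only in $0$.
\end{itemize}

\subsection{Blocks}

A \emph{block} is a vector space $V$ with subspaces $N_1,\dots,N_K$. The view of user $k$ is the quotient map $P_k:V\to V/N_k$. For $1\le s\le K-1$, a pair $(y,\delta)$ is \emph{$s$-feasible} if every set $S$ of $s$ users admits a subspace $Y\subseteq V$ with
\[
\dim Y=y,\qquad Y\cap N_j=0\quad(j\notin S),\qquad \sum_{k\in S}\dim(Y\cap N_k)\ge s\delta .
\]
One should think of $S$ as the users who do not want the file, and of $Y$ as the uncertainty that the broadcast leaves about it.

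The pair $(0,0)$ is always feasible, and feasible pairs add under direct sums of blocks. We allow direct sums with nonnegative rational weights, realized by taking enough copies and rescaling all dimensions. In this sense, rational convex combinations of $s$-feasible pairs are $s$-feasible.

The algorithm takes as input a block of dimension $n$, numbers $\delta$ and $\eta\le n$, and $s$-feasible pairs $(y_s,\delta)$ such that
\begin{equation}\label{eq:input}
y_s+y_{K-s}=\eta\qquad(1\le s\le K-1).
\end{equation}
We first replace the block by the sum of its $K!$ relabelings of the users, each with weight $1/K!$. This equalizes the users in $S$. Every nonempty proper set $S$ then has a subspace $Y_S$ of dimension $y_{|S|}$ with
\begin{equation}\label{eq:Y}
Y_S\cap N_j=0\quad(j\notin S),\qquad \dim(Y_S\cap N_k)\ge\delta\quad(k\in S).
\end{equation}

\subsection{Placement Strategy}

Regard $A$ and $B$ as elements of $V$. For each user $k$, consider the subspaces
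\[
P_k(Y_{S^c})\times P_k(Y_S)\subseteq (V/N_k)^2,\qquad \emptyset\ne S\subsetneq\{1,\dots,K\}.
\]
User $k$ lies in $S$ or in $S^c$, so by \eqref{eq:input} and \eqref{eq:Y} each of them has dimension at most $\eta-\delta$. Using (G) to choose a kernel, we find a linear map $C_k$ of rank at most $\eta-\delta$ that is injective on all of them. User $k$ stores $Z_k=C_k(P_kA,P_kB)$.

\subsection{Delivery Strategy}

Let $S$ be the set of users who request $A$.
\begin{enumerate}
\item If everyone requests the same file, send that file.
\item Otherwise, send $A\bmod Y_{S^c}$ and $B\bmod Y_S$.
\end{enumerate}

\section{Analysis}\label{sec:an}

\subsection{Correctness}

\begin{proposition}\label{prop:glue}
The algorithm achieves $(M,R)=\big(\frac{\eta-\delta}{n},\,2-\frac\eta n\big)$ with linear placement and no error.
\end{proposition}
\begin{IEEEproof}
The server sends either $n$ or $2n-\eta\ge n$ symbols. In the second case, user $k$ learns $(P_kA,P_kB)$ up to an element of $P_k(Y_{S^c})\times P_k(Y_S)$. Since $C_k$ is injective on this subspace, the cache reveals both views. If $k$ requests $A$, then $Y_{S^c}\cap N_k=0$, so $P_kA$ and $A\bmod Y_{S^c}$ determine $A$. The case of $B$ is symmetric.
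\end{IEEEproof}

\subsection{Achievable Rate}

For $1\le m\le K-1$, fix an MDS code of length $\binom K2$ and dimension $\binom m2$; for $m=1$ this is the zero code. The block $G_m$ is the space of $K\times K$ matrices $x$ with zero diagonal for which $(x_{jk}+x_{kj})_{j<k}$ is a codeword. The subspace $N_k$ consists of the matrices whose $k$th row vanishes. Thus $\dim G_m=\binom K2+\binom m2$, and the example used $G_1\oplus G_3$.

\begin{lemma}\label{lem:G}
In $G_m$, the pairs $(K-1,K-2)$ and $(K-1-s,K-1-s)$ are $s$-feasible for every $s$. The pair $(K-1,K-1)$ is $s$-feasible when $s<m$.
\end{lemma}
\begin{IEEEproof}
Let $w$ be the indicator vector of $S^c$, and let $Y=\{wu^T+uw^T:u\in\F^K\}$. In characteristic two these matrices are symmetric with zero diagonal, so $Y\subseteq G_m$. Row $j\notin S$ equals $u^T+u_jw^T$. It vanishes only if $u$ is a multiple of $w$, and then the whole matrix vanishes. Hence $\dim Y=K-1$ and $Y\cap N_j=0$. Row $k\in S$ equals $u_kw^T$, so $\dim(Y\cap N_k)=K-2$. This gives the first pair. Requiring $u$ to vanish on $S$ gives the second.

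Next, the off-diagonal entries of any $m$ rows can be prescribed freely. Indeed, they fix $\binom m2$ coordinates of the codeword, which the MDS property permits. Every other sum $x_{jk}+x_{kj}$ contains an entry outside these rows, and that entry can be adjusted. So if $s<m$, each $N_j$ with $j\notin S$ cuts out a subspace of codimension $K-1$ in $\bigcap_{k\in S}N_k$. Applying (G) inside this intersection gives the third pair.
\end{IEEEproof}

To state the rate, put $b=\lfloor (K-1)/2\rfloor$ and
\begin{equation}\label{eq:c}
c_K=K-1+\sum_{s=1}^{b}(K-s-1)+\mathbf 1_{\{K\text{ even}\}}\frac{K-2}{4}
=\begin{cases}(3K^2-3)/8,&K\text{ odd},\\ (3K^2-4)/8,&K\text{ even}.\end{cases}
\end{equation}
Define also
\begin{equation}\label{eq:gamma}
\Delta(z)=\frac{z-1}2+\sum_{s=z+1}^{b}\frac{(s-z)(K-2s)}{z(s-1)},\qquad
\gamma_K=c_K-\min_{z\in\{2,\dots,b\}}\Delta(z),\qquad n_K=K(K-1)-\gamma_K .
\end{equation}

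\begin{proposition}\label{prop:ach}
The point $(M^\star,R^\star)=\big(\frac{K-1}{n_K},\,2-\frac{2K-3}{n_K}\big)$ is achievable with linear placement.
\end{proposition}
\begin{IEEEproof}
Let $z$ attain the minimum in \eqref{eq:gamma}. For $1\le s\le K-1$ define
\[
\ell_s=\begin{cases}0,&s\le z,\\ \frac{s-z}{z(s-1)},&z<s\le b,\\ \frac12,&s=K/2,\\ 1-\ell_{K-s},&s>K/2,\end{cases}
\qquad\qquad
p_s=\begin{cases}\frac1z,&s<z,\\[2pt] \frac{1+(s-1)\ell_s}{s},&s\ge z.\end{cases}
\]
Then $\ell_s+\ell_{K-s}=1$ and $0\le\ell_s\le p_s$. Moreover $p_s=1/z$ for all $s\le b$, and $p_{K-1}=1$.

We claim that $p_s$ is nondecreasing. For $i\le K/2$ we have $p_{K-i}=1-\psi_i$, where $\psi_i=\ell_i\frac{K-i-1}{K-i}$. Since $\psi_i\le\frac12$, these values are at least $1/z$. It remains to see that $\psi_i$ is nondecreasing. It vanishes for $i\le z$, and for $z<i\le b$,
\[
z\psi_i=\frac{i-z}{i-2}\Big(1-\frac{K-2}{(i-1)(K-i)}\Big).
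\]
Both factors are nonnegative and nondecreasing on $z<i\le K/2$. At $i=K/2$ the actual value of $z\psi_i$ is larger than this expression, because $\frac12>\frac{i-z}{z(i-1)}$. The claim follows.

Take the sum of the blocks $G_m$ with weights $p_m-p_{m-1}$, where $p_0=0$. Fix $s$. The blocks with $m>s$ have total weight $1-p_s$, and on them we use the pair $(K-1,K-1)$. On the other blocks we use $(K-1,K-2)$ with weight $\ell_s$, and $(K-1-s,K-1-s)$ with weight $p_s-\ell_s$. The result is the $s$-feasible pair $(\delta_s+\ell_s,\delta_s)$, where
\[
\delta_s=K-1+(s-1)\ell_s-sp_s .
\]
If $s\ge z$, then $\delta_s=K-2$. If $s<z$, then $\ell_s=0$ and $\delta_s>K-2$, and we scale the pair down. Thus $(K-2+\ell_s,K-2)$ is $s$-feasible for all $s$, and \eqref{eq:input} holds with $\delta=K-2$ and $\eta=2K-3$.

Summation by parts shows that the dimension is
\[
n=\binom K2+\sum_{s=1}^{K-1}s(1-p_s)=K(K-1)-\sum_{s=1}^{K-1}sp_s .
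\]
For $s\le b$, the quantity $sp_s+(K-s)p_{K-s}$ equals $2+(K-s-1)$ minus a deficit. The deficit is $1-s/z$ when $s\le z$, and $(K-2s)\ell_s$ when $s>z$. These deficits add up to $\Delta(z)$. For even $K$, the middle term is $1+\frac{K-2}4$. Hence $\sum_s sp_s=c_K-\Delta(z)$ and $n=n_K$. Finally $n\ge\binom K2\ge\eta$, so Proposition~\ref{prop:glue} applies.
\end{IEEEproof}

\subsection{Optimality}

The following two bounds are proved in Appendix A.

\begin{proposition}\label{prop:conv}
For $0\le M\le2$,
\[
R^*(M)\ge2-2M+\frac{KM-1}{c_K},\qquad \Rl(M)\ge 2-2M+\frac{KM-1}{\gamma_K}.
\]
\end{proposition}

The first bound extends to general $K$ the inequalities $3M+3R\ge5$ for $K=3$ and $14M+11R\ge20$ for $K=4$, which Tian \cite{Tian} found by computer. The second bound meets our scheme.

\begin{theorem}\label{thm:main}
Let $K\ge5$. Then $M^\star>\frac8{5K}$, and for $\frac1K\le M\le M^\star$,
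\[
\Rl(M)=2-2M+\frac{KM-1}{\gamma_K},\qquad 0\le \Rl(M)-R^*(M)<\frac{3}{2K^3}.
\]
In particular, for every fixed $D\in[1,\frac85]$, the optimal rate over all schemes satisfies
\[
R^*\Big(\frac DK\Big)=2-\frac{2D}K+\frac{8(D-1)}{3K^2}+O(K^{-3}).
\]
\end{theorem}
\begin{IEEEproof}
We have $2M^\star+R^\star-2=1/n_K$ and $KM^\star-1=\gamma_K/n_K$. So the stated line passes through $(M^\star,R^\star)$ and through the point $(\frac1K,2-\frac2K)$ of \cite{CFL}, whose placement is linear. Memory sharing and Proposition~\ref{prop:conv} give the formula for $\Rl$.

Taking $z=b$ in \eqref{eq:gamma} shows that
\begin{equation}\label{eq:gap}
0<c_K-\gamma_K\le\frac{K-3}4 .
\end{equation}
Hence $n_K\le(5K^2-6K-2)/8<5K(K-1)/8$, which gives $M^\star>\frac8{5K}$. On the interval, the two bounds of Proposition~\ref{prop:conv} differ by at most $(c_K-\gamma_K)/(n_Kc_K)$. This is less than $\frac3{2K^3}$, because $n_K\ge\binom K2$ and $c_K\ge K^2/3$. The expansion follows from \eqref{eq:c} and \eqref{eq:gap}.
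\end{IEEEproof}

\section{Comparison with the State of the Art}\label{sec:comp}

Since $n_K\ge\binom K2$, we have $M^\star<\frac2{K-1}=M_2$. Between $M_1=\frac1K$ and $M_2$, the best earlier rate is
\[
\hat R(M)=2-2M+\frac{KM-1}{K(K+1)/4}.
\]
By \eqref{eq:gap}, $\gamma_K\ge(3K^2-2K+2)/8>K(K+1)/4$. The new rate is therefore strictly smaller on all of $(\frac1K,M^\star]$. In the expansion of Theorem~\ref{thm:main}, $\hat R$ has the coefficient $4$ in place of $\frac83$.

The table lists some values. Its last column is the bound of Proposition~\ref{prop:conv} for unrestricted schemes. For $K=10$, the memory-sharing curve of \cite{SG} has rate $1.7258$ at $M^\star$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$K$&$\gamma_K$&$M^\star$&$\hat R(M^\star)$&new rate $R^\star$&lower bound\\ \hline
5&$17/2$&$8/23$&1.4029&1.3913&1.3865\\
6&$25/2$&$2/7$&1.4966&1.4857&1.4835\\
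7&$69/4$&$8/33$&1.5649&1.5556&1.5539\\
8&$45/2$&$14/67$&1.6194&1.6119&1.6107\\
10&$322/9$&$81/488$&1.6920&1.6865&1.6859\\ \hline
\end{tabular}
\end{center}

\subsection{Memory Sharing and Larger Caches}

With other blocks, the same algorithm improves each segment of $\hat R$ between $M_1$ and $M_h$. The proof is in Appendix B.

\begin{proposition}\label{prop:chord}
Let $2\le t\le h$. Then $\Rl(M)<\hat R(M)$ for $M_{t-1}<M<M_t$. The strict inequality also holds at $M=M_t$ if $t<h$ and
\begin{equation}\label{eq:corner}
\frac{(t-1)(K+2t-2)}{K-2t+2}\ge\frac{(t+1)(K-1)}{K-1-2t}.
\end{equation}
\end{proposition}

For fixed $\tau\in(0,\frac12)$, condition \eqref{eq:corner} holds for $t=\lfloor\tau K\rfloor$ and all large $K$. The gains in Proposition~\ref{prop:chord} may be very small, and we do not claim that they are optimal. The range cannot be extended under linear placement, as we show in Appendix C.

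\begin{proposition}\label{prop:large}
For $M_h\le M\le2$ we have $\Rl(M)=\hat R(M)$.
\end{proposition}

For five users one more inequality, proved in Appendix D, closes the remaining gap.

\begin{corollary}\label{cor:five}
For $K=5$, the graph of $\Rl$ is the polygon with vertices
\[
(0,2),\quad(\tfrac15,\tfrac85),\quad(\tfrac8{23},\tfrac{32}{23}),\quad(\tfrac12,\tfrac65),\quad(\tfrac65,\tfrac12),\quad(\tfrac85,\tfrac15),\quad(2,0).
\]
\end{corollary}

\section{Conclusion}

A file that few users ignore and a file that many users ignore place different demands on the caches. Adding a suitable amount of MDS-coded freedom to the Tian--Chen arrangement exploits this difference. For two files and $K\ge5$ users, it gives the exact tradeoff under linear placement on the first segment beyond $M=\frac1K$, and the second-order term of the unrestricted tradeoff there. We have not determined $\Rl$ on $(M^\star,M_h)$ for $K\ge6$, nor the exact value of $R^*$ on the first segment. We have also made no attempt to minimize the file size or the field size.

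\section*{Appendix A}

\subsection*{Setting}

Consider a sequence of schemes achieving $(M,R)$, with $M,R\le2$. All entropies and dimensions are normalized by the file size, and denote limits along a subsequence. By Fano's inequality, a decodable file then has conditional entropy zero. By appending file symbols, we may assume that every cache $Z_k$ has entropy $M$ and every transmission has entropy $R$. This keeps a linear placement linear. Put
\[
\delta=2-M-R,\qquad e=2M+R-2 .
\]

Let $S$ be a nonempty proper set of users. Let $X$ be the transmission when the users in $S$ request $A$ and the others request $B$, and let $y_S=H(B|A,X)$. For $k\in S$ we have $H(B|A,X,Z_k)=H(A,B|X,Z_k)\ge\delta$. Therefore $y_S\ge\delta$, and
\begin{equation}\label{eq:basic}
H(Z_k|A,X)\le y_S-\delta\quad(k\in S),\qquad H(B|A,X,Z_j)=0\quad(j\notin S).
\end{equation}

Let $y_s$ be the average of $y_S$ over $|S|=s$. For $0\le s\le K-1$, let $g_s$ be the average of $H(Z_j|Z_S,A)$ over $|S|=s$ and $j\notin S$. All averages are also taken over the two ways of naming the files. Set $\ell_s=y_s-\delta\ge0$. Since $H(B|A,X)+H(A|B,X)\le H(A,B|X)=2-R=2\delta+e$, we get
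\begin{equation}\label{eq:pair}
\ell_s+\ell_{K-s}\le e .
\end{equation}
By the chain rule, $g_0+\dots+g_{K-1}\le1$.

For $j\notin S$, \eqref{eq:basic} gives $H(Z_j|A)\ge y_S$. It also gives
\begin{equation}\label{eq:g}
H(Z_j|Z_S,A)\ge H(B|Z_S,A,X)=y_S-H(Z_S|A,X)\ge y_S-s(y_S-\delta).
\end{equation}
After averaging, these read
\begin{equation}\label{eq:sigma}
g_0\ge y_{K-1},\qquad \sigma_s:=g_s-\delta+(s-1)\ell_s\ge0\quad(1\le s\le K-1).
\end{equation}

\subsection*{The bound for all schemes}

Let $d_s=\delta-g_s$, so that $K\delta-1\le\sum_{s=0}^{K-1}d_s$. We group the terms as
\[
D_1=d_0+d_1+d_{K-1},\qquad D_s=d_s+d_{K-s}\quad(2\le s\le b).
\]
Put $\kappa_1=K-3$, and $\kappa_s=K-s-1$ for $s\ge2$. By \eqref{eq:sigma}, $D_s\le(s-1)\ell_s+\kappa_s\ell_{K-s}$. With \eqref{eq:pair} this gives
\begin{equation}\label{eq:D}
D_1\le\kappa_1e,\qquad D_s\le\kappa_se-(K-2s)\ell_s\quad(2\le s\le b).
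\end{equation}
For even $K$, the remaining term satisfies $d_{K/2}\le\frac{K-2}4e$. By \eqref{eq:c}, the coefficients of $e$ add up to $c_K-K$. Thus $K\delta-1\le(c_K-K)e$. Since $M=\delta+e$, this is $KM-1\le c_Ke$, the first bound of Proposition~\ref{prop:conv}.

\subsection*{The bound for linear placement}

Let $V$ be the space in which $B$ takes values. Given $A$, a linear cache $Z_k$ is equivalent to $B\bmod N_k$ for a subspace $N_k\subseteq V$. For a fixed demand as above and a subspace $U\subseteq V$, define
\[
f(U)=H(B\bmod U\mid A,X).
\]
The pair $(B\bmod U,\,B\bmod U')$ is equivalent to $B\bmod (U\cap U')$, and each member of the pair determines $B\bmod(U+U')$. So, whether or not $X$ is linear,
\begin{equation}\label{eq:f}
f(U\cap U')+f(U+U')\le f(U)+f(U'),\qquad 0\le f(U)-f(U')\le\dim U'-\dim U\ \text{ if }U\subseteq U'.
\end{equation}
By \eqref{eq:basic}, $f(N_j)=f(0)=y_S$ for $j\notin S$, and $f(N_k)\le y_S-\delta$ for $k\in S$.

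We use Han's inequality \cite{Han} in the following form. For finitely many random variables, the average joint entropy of $i$ of them, conditioned on any fixed variable, is a concave function of $i$ that vanishes at $i=0$.

\begin{lemma}\label{lem:concave}
If the placement is linear and $1\le s<s'\le r\le K-1$, then
\[
g_s\ge\frac s{s'}\,g_{s'}+\Big(1-\frac s{s'}\Big)y_r-\frac s{s'}\cdot\frac{s'-1}{r-1}\,\sigma_r .
\]
\end{lemma}
\begin{IEEEproof}
Fix $S$ of size $r$, its function $f$, and $j\notin S$. For $T\subseteq S$ write
\[
N_T=\bigcap_{k\in T}N_k,\qquad J_T=N_j+N_T,\qquad \xi(T)=\sum_{k\in T}f(N_k)-f(N_T).
\]
Write also $g(T)=H(Z_j|Z_T,A)=\dim J_T-\dim N_j$.

Fix $T$ of size $s'$, let $T'$ be a uniformly random $s$-subset of $T$, and put $\theta=s/s'$. Since $J_{T'}=J_T+N_{T'}$, \eqref{eq:f} gives
\[
f(J_{T'})\le f(N_{T'})-\big[f(J_T\cap N_{T'})-f(J_T)\big].
\]
The mean of the first term is at most $\theta\sum_{k\in T}f(N_k)$. The bracket equals $H(Z_{T'}\mid A,X,B\bmod J_T)$. By Han's inequality and $N_T\subseteq J_T$, its mean is at least $\theta[f(N_T)-f(J_T)]$. Hence
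\[
\mathbb E f(J_{T'})\le\theta f(J_T)+\theta\xi(T).
\]
Also by \eqref{eq:f}, $g(T')-g(T)\ge f(J_T)-f(J_{T'})$ and $f(J_T)\ge y_S-g(T)$. Combining these three inequalities,
\[
\mathbb E\, g(T')\ge\theta g(T)+(1-\theta)y_S-\theta\xi(T).
\]

By Han's inequality, the average of $\xi$ over the $i$-subsets of $S$ is convex in $i$, and it vanishes at $i=1$. So the average of $\xi(T)$ is at most $\frac{s'-1}{r-1}\xi(S)$. By \eqref{eq:g}, $\xi(S)\le r(y_S-\delta)-y_S+g(S)$, and the right side has average $\sigma_r$. Averaging over $T$, $j$, $S$ and the names of the files proves the lemma.
\end{IEEEproof}

We now sharpen \eqref{eq:D}. Let
\[
p=\min_{2\le i\le b}\frac{e+(i-1)\ell_i}{i},
\]
and let $s'$ attain the minimum. Consider $1\le s\le b$.

Suppose first that $sp<e$. Then $s<s'$, because $s'p\ge e$. Lemma~\ref{lem:concave} with $r=K-s$ gives
\[
d_s\le\frac s{s'}d_{s'}-\Big(1-\frac s{s'}\Big)\ell_{K-s}+\sigma_{K-s}.
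\]
We add $d_{K-s}=(K-s-1)\ell_{K-s}-\sigma_{K-s}$, and also $d_0\le-\ell_{K-1}$ if $s=1$. Using $d_{s'}\le(s'-1)\ell_{s'}$ and $\ell_{K-s}\le e$, we obtain
\[
D_s\le\frac s{s'}(s'-1)\ell_{s'}+\Big(\kappa_s-1+\frac s{s'}\Big)\ell_{K-s}\le\kappa_se-(e-sp).
\]

If instead $sp\ge e$, we keep \eqref{eq:D}. For $s\ge2$ we substitute $\ell_s\ge(sp-e)/(s-1)$, which holds by the definition of $p$.

Summing over $s$ gives $KM-1\le c_Ke-\Phi(p)$, where
\[
\Phi(p)=\sum_{s=1}^b(e-sp)^++\sum_{s=2}^b\frac{K-2s}{s-1}(sp-e)^+ .
\]
The function $\Phi$ is nonnegative and piecewise linear, so it attains its minimum at one of its breakpoints $p=e/z$, $z\in\{1,\dots,b\}$. There $\Phi(e/z)=e\Delta(z)$. Moreover $\Delta(1)=\sum_{s=2}^b(K-2s)\ge\Delta(2)$, since $K\ge5$. Hence $\Phi(p)\ge(c_K-\gamma_K)e$, and $KM-1\le\gamma_Ke$. This completes the proof of Proposition~\ref{prop:conv}.

\section*{Appendix B}

We prove Proposition~\ref{prop:chord}. Put $\lambda=t-1$. Let $E=\F^K$, with standard basis $\mathbf e_1,\dots,\mathbf e_K$, and let $H_k\subset E$ be the hyperplane on which coordinate $k$ vanishes. We use exterior powers, as has been done for regenerating codes \cite{DLW}. Contraction with coordinate $j$ is a map $\iota_j:\Lambda^tE\to\Lambda^\lambda H_j$ with kernel $\Lambda^tH_j$. It satisfies $\iota_j(w\wedge x)=w_jx$ for $x\in\Lambda^\lambda H_j$. Write
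\[
n_0=\binom Kt,\qquad v_0=\binom{K-1}\lambda,\qquad \delta_0=\binom{K-2}\lambda .
\]

\subsection*{The first block}

Take $V=\Lambda^tE$ and $N_k=\Lambda^tH_k$. Given $S$, choose $w\in E$ whose zero coordinates are exactly $S$, and let $Y=w\wedge\Lambda^\lambda E$. For any $j\notin S$, each element of $Y$ can be written as $w\wedge x$ with $x\in\Lambda^\lambda H_j$. Applying $\iota_j$ shows that $x$ is unique and that $Y\cap N_j=0$.

Fix $j_0\notin S$. The vectors $w\wedge\mathbf e_I$, with $|I|=\lambda$ and $j_0\notin I$, form a basis of $Y$. Such a vector lies in $N_k$ for every $k\in S\setminus I$. Hence $(v_0,\delta_0)$ is $s$-feasible for all $s$. By Proposition~\ref{prop:glue}, this recovers the Tian--Chen points for $1\le t\le h$ over $\F$. Deleting one basis vector with $|I\cap S|=\min(s,\lambda)$ gives the further $s$-feasible pair
\begin{equation}\label{eq:drop}
\big(v_0-1,\ \delta_0-(1-\lambda/s)^+\big).
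\end{equation}

\subsection*{The second block}

Let $U\subset E$ be an MDS code of dimension $m=h+1$. Take the quotient $\Lambda^tE/\Lambda^tU$, together with the images of the $N_k$. With $c=\binom h\lambda$, its dimension is $n_0-cm/t$. We claim that
\begin{equation}\label{eq:quot}
\Big(v_0-c,\ \delta_0-c\Big(1-\frac{\lambda}{\max(s,h)}\Big)\Big)
\end{equation}
is $s$-feasible. The map $\iota_j$ sends $\Lambda^tU$ into $\Lambda^\lambda(U\cap H_j)$. So for $j\notin S$ and $x\in\Lambda^\lambda H_j$,
\begin{equation}\label{eq:imp}
w\wedge x\in N_j+\Lambda^tU\quad\Longrightarrow\quad x\in\Lambda^\lambda(U\cap H_j).
\end{equation}

\emph{Case $s\le h$.} The codewords of $U$ that vanish on $S$ form a nonzero space, and each other coordinate cuts out a proper subspace of it. We may therefore choose $w\in U$. Then the conclusion of \eqref{eq:imp} implies $w\wedge x\in\Lambda^tU$. Hence the image of $Y$ in the quotient meets the image of $N_j$ trivially. Since $\dim(U\cap H_j)=h$, the image of $Y$ has dimension $v_0-c$.

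For $k\in S$, the space $w\wedge\Lambda^\lambda H_k\subseteq Y\cap N_k$ has dimension $\delta_0$. Its intersection with $\Lambda^tU$ consists of elements of $\Lambda^t(U\cap H_k)$ whose product with $w$ is zero. These lie in $w\wedge\Lambda^\lambda(U\cap H_k)$, which has dimension $\binom{h-1}\lambda=c(1-\lambda/h)$. This proves \eqref{eq:quot}.

\emph{Case $s>h$.} Fix $S_0\subset S$ of size $h$. Let $Y'\subset Y$ be spanned by the basis vectors $w\wedge\mathbf e_I$ with $I\not\subseteq S_0$. We have removed $c$ basis vectors, each counted for $s-\lambda$ users of $S$. So it suffices to show that $Y'\cap(N_j+\Lambda^tU)=0$ for $j\notin S$.

Let $\pi$ be the map on $\Lambda^\lambda E$ induced by projection onto the coordinates in $S_0$. This projection kills $w$, so $\pi(x)$ depends only on $w\wedge x$, and $\pi(x)=0$ whenever $w\wedge x\in Y'$. By the MDS property the projection is injective on $U\cap H_j$. Hence $\pi$ is injective on $\Lambda^\lambda(U\cap H_j)$, and \eqref{eq:imp} forces $x=0$.

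\subsection*{Mixing the blocks}

For a small rational $\varepsilon>0$, give weight $\varepsilon/c$ to the second block and $1-\varepsilon/c$ to the first. Put
\[
n=n_0-\frac{\varepsilon m}t,\qquad \delta=\delta_0-\varepsilon\frac{K-t}{K-1},\qquad \omega_s=\frac1{\max(s,h)}-\frac1{K-1}\ge0 .
\]
The mixture has dimension $n$, and $(v_0-\varepsilon,\ \delta+\varepsilon\lambda\omega_s)$ is $s$-feasible.

We now spend the surplus $\varepsilon\lambda\omega_s$ by using \eqref{eq:drop} on part of the first block. For $s>\lambda$, this lowers $y$ by any rational amount up to $\varepsilon\lambda\rho_s$, where $\rho_s=s\omega_s/(s-\lambda)$. For $s\le\lambda$, it lowers $y$ at no cost. When $\varepsilon$ is small, the first block has enough weight for this, and we can satisfy \eqref{eq:input} with
\[
\eta=2(v_0-\varepsilon-\varepsilon\lambda\Theta),\qquad \Theta=\min_{\lambda<s\le K/2}\frac{\rho_s+\rho_{K-s}}2 .
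\]

To bound $\Theta$, let $\kappa=(K-m)/h\le1$. For $\lambda<s\le K/2$,
\[
(K-1)(\rho_s+\rho_{K-s})=\frac{\kappa s}{s-\lambda}+\frac{s-1}{K-s-\lambda}
\ge\kappa\Big(1+\frac\lambda{s-\lambda}+\frac\lambda{K-s-\lambda}\Big)\ge\frac{2(K-m)}K\cdot\frac{K+2\lambda}{K-2\lambda}.
\]
The first inequality is strict for even $K$, because $\kappa<1$. The second is strict for odd $K$, because $h<K/2$. Thus
\begin{equation}\label{eq:Theta}
\frac{K(K-1)\Theta}{K-m}>\frac{K+2\lambda}{K-2\lambda}.
\end{equation}

We pass to the affine coordinates $(1-R/2,\ 2-M-R)$, in which the Tian--Chen points are $(t/K,\varphi_t)$. The point given by Proposition~\ref{prop:glue} becomes $(\eta/(2n),\delta/n)$, and
\[
\frac tK-\frac\eta{2n}=\frac\varepsilon n\Big(\frac{K-m}K+\lambda\Theta\Big),\qquad
\varphi_t-\frac\delta n=\frac\varepsilon n\cdot\frac{(K-t)(K-m)}{K(K-1)} .
\]
The first identity also shows that $\eta\le n$, as that proposition requires. By \eqref{eq:Theta}, the segment from the new point to $(t/K,\varphi_t)$ has slope
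\begin{equation}\label{eq:slope}
\beta<\frac{K-t}{K-1+\lambda\frac{K+2\lambda}{K-2\lambda}}\le\frac{K-t}{K-1+\lambda\frac{K-1}{K-1-2\lambda}}=\frac{K-1-2\lambda}{K-1}.
\end{equation}
The second inequality is equivalent to $K-2\lambda\ge2$, which holds since $t\le h$.

The right side of \eqref{eq:slope} is the slope of the chord from $(\lambda/K,\varphi_\lambda)$ to $(t/K,\varphi_t)$. So for small $\varepsilon$ the new point lies strictly above that chord. In the original coordinates, it has $M_{t-1}<M<M_t$ and lies strictly below $\hat R$. Memory sharing with the two ends of the chord proves the first claim.

Under \eqref{eq:corner}, the first bound in \eqref{eq:slope} gives $\beta<(K-1-2t)/(K-1)$, the slope of the next chord. Memory sharing with $(M_{t+1},R_{t+1})$ then achieves rate $R_t$ with a cache smaller than $M_t$. Sharing the result with $(2,0)$ gives $\Rl(M_t)<R_t$.

\section*{Appendix C}

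We prove Proposition~\ref{prop:large}, using the notation of Appendix A. Let $\varphi$ be the piecewise linear function with $\varphi(t/K)=\varphi_t$. It is concave, and it attains its maximum at $\frac12$. For $M\ge M_h$,
\[
\hat R(M)=2-M-\varphi\big(\min\{1-M/2,\ 1/2\}\big).
\]
The schemes of \cite{TC,YMA} have linear placement, so only the converse needs proof.

Let $a$ be the average of $\dim N_k=1-H(Z_k|A)$ over the users and the names of the files. Since the files are independent, $H(Z_k|A)+H(Z_k|B)\ge H(Z_k)=M$. Hence $a\le1-M/2$, and it suffices to prove $\delta\le\varphi(a)$.

We sort the subspaces $N_k$ into a chain, inserting one at a time. Put $W_0^s=V$ for all $s$, put $W_i^0=0$ for $i\ge1$, and define
\[
W_i^{s+1}=W_i^s+(W_{i-1}^s\cap N_{s+1})\qquad(i\ge1).
\]
By induction, $W_0^s\supseteq W_1^s\supseteq\cdots$, and $W_i^s=0$ for $i>s$. Let $\mu$ be any supermodular function on subspaces with $\mu(0)=0$. Then
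\[
\mu(W_i^{s+1})-\mu(W_i^s)\ge\mu(W_{i-1}^s\cap N_{s+1})-\mu(W_i^s\cap N_{s+1}).
\]
Summing over $i\ge1$ and then over the insertions gives
\begin{equation}\label{eq:sort}
\sum_{k\le s}\mu(N_k)\le\sum_{i\ge1}\mu(W_i^s).
\end{equation}
For $\mu=\dim$, both displays are equalities. In particular, $\Psi_s=\sum_{i\ge1}(i-1)\dim W_i^s$ satisfies
\[
\Psi_1=0,\qquad\Psi_{s+1}-\Psi_s=\sum_{i\ge1}\dim(W_i^s\cap N_{s+1}).
\]

Now take the demand with $S=\{1,\dots,s\}$, and let $\mu(U)=y_S-f(U)$. By \eqref{eq:f}, $\mu$ is supermodular, and $\mu(N_k)\ge\delta$ for $k\le s$. Since $f(N_{s+1})=f(0)=y_S$, we also have $f(U\cap N_{s+1})=y_S$. Hence $\mu(U)\le\dim U-\dim(U\cap N_{s+1})$, and \eqref{eq:sort} yields
\[
s\delta\le\sum_{k\le s}\dim N_k-(\Psi_{s+1}-\Psi_s).
\]
Summing over $s=1,\dots,K-1$,
\[
\binom K2\delta\le\sum_{k=1}^K(K-k)\dim N_k-\Psi_K .
\]
For every integer $\lambda\ge0$, the bound $\dim W_i^K\le1$ gives
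\[
\Psi_K\ge\lambda\sum_{i\ge1}\dim W_i^K-\sum_{i=1}^{\lambda}(\lambda+1-i)=\lambda\sum_{k=1}^K\dim N_k-\frac{\lambda(\lambda+1)}2 .
\]
Averaging over all orderings of the users and over the names of the files, we find
\[
\delta\le\frac{K(K-1-2\lambda)\,a+\lambda(\lambda+1)}{K(K-1)} .
\]
As a function of $a$, the right side is the line through $(\frac\lambda K,\varphi_\lambda)$ and $(\frac{\lambda+1}K,\varphi_{\lambda+1})$. Taking the minimum over $0\le\lambda\le K-1$ gives $\delta\le\varphi(a)$.

\section*{Appendix D}

We prove Corollary~\ref{cor:five}. All the listed vertices are achievable with linear placement. The cut-set bound $e\ge0$, which follows from \eqref{eq:pair}, covers $M\le\frac15$. Theorem~\ref{thm:main} covers $\frac15\le M\le\frac8{23}$, and Proposition~\ref{prop:large} covers $M\ge\frac12$. The remaining segment lies on the line $44M+35R=64$.

Lemma~\ref{lem:concave} with $(s,s',r)=(1,2,4)$ and $(3,4,4)$ gives
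\[
12g_1\ge6g_2+6y_4-2\sigma_4,\qquad 3g_3\ge\tfrac14(9g_4+3y_4-9\sigma_4).
\]
We also have $g_0\ge y_4$, and $3y_4=4\delta+\sigma_4-g_4$ by the definition of $\sigma_4$. Therefore
\[
12\ge12\sum_{s=0}^4g_s\ge18g_2+9g_3+\tfrac14(75y_4+57g_4-17\sigma_4)=18g_2+9g_3+25\delta+2\sigma_4+8g_4 .
\]
By \eqref{eq:sigma}, $g_2\ge2\delta-y_2$ and $g_3\ge3\delta-2y_3$. By \eqref{eq:pair}, $y_2+y_3\le2-R$. Hence $12\ge88\delta-18(2-R)$, which is $44M+35R\ge64$.

\end{document}
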